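\documentclass{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{Barrier-Free Replica Symmetry Breaking Solutions and Their Construction by Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rizzo proposed that the off-equilibrium energy of the Ising $p$-spin glass is given by the marginal one-step (1RSB) solution down to a temperature $T_*$, and by the end point of a full-RSB branch below $T_*$. I ask whether the states selected by this rule can be found by any efficient algorithm. Call a solution of the Parisi equations barrier-free if its self-consistency function nowhere exceeds the diagonal. For every finite mixture of Ising $p$-spin interactions, in zero field and at positive temperature, I prove that barrier-free solutions exist and that each of them is reached by message passing. With a number of gradient evaluations independent of the system size, the algorithm returns an approximate TAP state with the predicted overlap and field distribution, and a spin configuration with the predicted energy, to any fixed accuracy. This energy lies strictly on the accessible side of the algorithmic threshold. In the pure model with $p\ge3$, for solutions of the two shapes considered by Rizzo, the barrier-free condition is shown to be equivalent to his rule apart from two degenerate cases, with the help of a lemma of Zhou. The algorithm simulates a weakly driven single-site dynamics at the effective temperature, whose relaxation is governed by the same condition.
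\end{abstract}

\maketitle

\section{Introduction}

Below its dynamical temperature $T_d$ a discontinuous mean-field spin glass does not equilibrate on times of order one. In the spherical $p$-spin model the energy tends to a threshold value \cite{CK93}, which is also the energy of the marginally stable one-step replica-symmetry-breaking (1RSB) solution \cite{Monasson95}. For Ising spins the 1RSB solution can become unstable towards full RSB (FRSB) \cite{MRT03}. Marginality then selects nothing, because all FRSB solutions are marginal.

Rizzo \cite{Rizzo13} proposed a selection rule for this case. Let $m$ be the breaking point and $\lambda$ the parameter exponent of the marginal 1RSB solution. This solution is retained as long as $\lambda<m$, which holds between $T_d$ and a lower temperature $T_*$. Below $T_*$ one follows the FRSB branch to its end point, where the first plateau of $q(x)$ has shrunk to zero. That these solutions describe the dynamics is an assumption in \cite{Rizzo13}. Later work on mixed spherical models has shown that assumptions of this kind can fail \cite{FFR20,FZ23}.

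There is a more basic question, which does not depend on the choice of a dynamics: \emph{can the states selected by this rule be found by any efficient algorithm?} It is not even evident that their energy is attainable. Incremental message passing leads to a threshold $\ALG$, given by a Parisi formula over non-monotone order parameters \cite{AMS21}, and for even models no Lipschitz algorithm does better \cite{HS25}. Nothing in the rule refers to that formula. For $p=3$ the numerical values are compatible: the threshold energy for algorithms is $-0.8004$ \cite{AM20}, while the end point at $T=0.2$ has energy $-0.7931$ \cite{Rizzo13}.

I show that the answer is yes, and identify the property of the solutions that is responsible. Let $\Gamma(t)$ be the mean square magnetization at overlap $t$, so that the Parisi equations read $\Gamma(t)=t$ on the support of the overlap distribution. A solution will be called \emph{barrier-free} if $\Gamma(t)\le t$ for all $t$. For finite mixtures of Ising $p$-spin interactions, in zero field and at $T>0$, the results are these.
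\begin{itemize}
\item Barrier-free solutions always exist. Below $T_d$ they break replica symmetry.
\item In the pure model with $p\ge3$, a solution of either shape considered in \cite{Rizzo13} is barrier-free only if it obeys Rizzo's rule. The converse holds apart from two degenerate cases, which are left open. The two halves of the rule are thus a single condition.
\item For a solution with non-negative replicon, a single-site equation of motion at the effective temperature $T/m$ has completely monotone relaxing solutions under arbitrarily weak driving if and only if the corresponding gap contains no barrier.
\item For every barrier-free solution, a message-passing algorithm finds an approximate solution of the Thouless-Anderson-Palmer (TAP) equations with the predicted overlap, field distribution and energy. The predicted energy is strictly short of $\ALG$.
\end{itemize}

The closest algorithmic results follow a \emph{continuous} hierarchy of states \cite{Subag21,Montanari19,AMS21}, preceded by a replica-symmetric stage if there is a field \cite{Sellke24}. They produce TAP states when the overlap distribution has no gap. When there is a gap they use instead the non-monotone order parameter of $\ALG$ \cite{AM20}. Here the algorithm has to cross the gap and land on the states of a prescribed replica solution. For the pure spherical model, where the threshold energy equals $\ALG$, Langevin dynamics is known to reach it as $T\to0$ \cite{Sellke23}. End-point criteria for mixed spherical models are discussed in \cite{AM20,FZ23}, and rigorous results on the complexity and existence of Ising TAP states are in \cite{Boursier26,Pei26}. I know of no earlier algorithm for the Ising threshold states below $T_d$, and no proof that their energy respects $\ALG$.

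Several ideas are borrowed. The description of the slow field by a Gibbs measure at the effective temperature comes from \cite{CK00,ABC20}. Replacing aging by a weakly driven stationary state is a standard device \cite{BBK00}. The use of complete monotonicity, and the relaxation criterion, are modeled on the existence and maximum theorems of mode-coupling theory \cite{GS95,FV02}. In that theory the correlation obeys a closed equation, which is not available here.

Section \ref{results} states the theorems. The single-site dynamics is solved in Sec.~\ref{relax} and turned into an algorithm in Sec.~\ref{algo}. Section \ref{compare} makes the comparison with $\ALG$, Sec.~\ref{pspin} treats the pure model, and Sec.~\ref{concl} lists what remains open.

\section{Barriers, Threshold States and Algorithms}
\label{results}

\subsection{Barrier-free solutions}

Let $\xi(t)=\sum_{p=2}^{P}c_p^2t^p$ be a non-zero polynomial, and for $\bsig\in\mathbb R^N$ let
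\[
H(\bsig)=\sum_p c_pN^{-(p-1)/2}\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p},
\]
with independent standard Gaussian couplings. The factor $-\beta$ is absorbed in $H$, so the energy per spin is $-H/(\beta N)$. The model of \cite{Rizzo13} corresponds to $\xi(t)=\beta^2t^p/2$.

Let $\zeta$ be a probability measure on $[0,1]$. Its distribution function $x(t)=\zeta([0,t])$ is the inverse of Parisi's $q(x)$. Define
\begin{align*}
&\partial_t\Phi=-\tfrac12\xi''(t)\big(\partial_y^2\Phi+x(t)(\partial_y\Phi)^2\big),\qquad \Phi(1,y)=\ln\cosh y,\qquad \mu=\partial_y\Phi,\\
&dY_t=\xi''(t)x(t)\mu(t,Y_t)\,dt+\sqrt{\xi''(t)}\,dB_t,\qquad Y_0=0,\\
&\Gamma(t)=\E\,\mu(t,Y_t)^2,\qquad \chi(t)=\E\,\mu'(t,Y_t).
\end{align*}
Primes on $\mu$ are $y$-derivatives. I use the following standard facts. See \cite{AC15}, or \cite[Sec.~2]{Lopatto26} after the change of time $t\mapsto\xi'(t)/\xi'(1)$.

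The function $\Phi$ is even in $y$, $|\mu|\le1$, $0<\mu'\le1$, and all $y$-derivatives of $\mu$ are bounded and continuous. The map $\zeta\mapsto\Gamma$ is continuous from the weak to the uniform topology, and $\Gamma(0)=0$, $\Gamma(1)<1$. One has $d\mu(t,Y_t)=\sqrt{\xi''}\,\mu'\,dB_t$ and
\begin{equation}
\Gamma'=\xi''\,\E\mu'^2,\qquad \chi'=-x\,\Gamma',\qquad \frac{d}{dt}\E\mu'^2=\xi''\,\E[\mu''^2-2x\mu'^3].
\label{ito}
\end{equation}
More generally, the mean of a polynomial in $\mu,\mu',\dots$ is Lipschitz, with derivative $v_0+xv_1$ almost everywhere, where $v_0,v_1$ are continuous. Finally, if $x=m$ on $[a,b)$, then given $Y_a$ the path $(Y_t)_{a\le t\le b}$ has the law of $Y_a+\int_a^t\sqrt{\xi''}dB$ reweighted by $e^{m\Phi(b,\cdot)}$ evaluated at its final point.

The measure $\zeta$ is a \emph{solution} if $\Gamma(t)=t$ on $\supp\zeta$. These are the variational equations for $q(x)$ at fixed breaking point. A solution is \emph{barrier-free} if
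\begin{equation}
\Gamma(t)\le t\qquad\text{for all }t\in[0,1].
\label{bf}
\end{equation}
In other words the potential $\int_0^t\xi''(r)(r-\Gamma(r))dr$ is non-decreasing. For the paramagnet $\zeta=\delta_0$ this is the usual condition $T\ge T_d$.

\begin{theorem}\label{exist}
For every $\xi$ there is a barrier-free solution.
\end{theorem}

\pf Associate with $\zeta$ the set of probability measures carried by the maximizers of $\Gamma(t)-t$. This correspondence has non-empty convex values and a closed graph, so it has a fixed point $\zeta$ by the Kakutani-Fan-Glicksberg theorem. The maximum is at least $\Gamma(0)=0$. Suppose it is positive. Then $q=\min\supp\zeta$ is a maximizer in $(0,1)$, so $\Gamma'(q)=1$. On $[0,q)$ we have $x=0$, and $\Gamma$ is convex there by (\ref{ito}). Hence $\Gamma(q)\le q$, a contradiction.
\epf

For a barrier-free solution put
\[
\cS=\{0\}\cup\supp\zeta,\qquad q_1=\max\cS<1,\qquad \hat x(t)=\int_t^1x(r)dr,\qquad e(t)=\int_0^t\xi''(r)\hat x(r)dr .
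\]
Then
\begin{equation}
\Gamma'=1\ \text{ on }\cS\setminus\{0\},\qquad \chi=\hat x\ \text{ on }\cS .
\label{marg}
\end{equation}
The first identity, which is marginality, holds because these points are interior maxima of $\Gamma(t)-t$. For the second, $\mu(q_1,\cdot)=\tanh$ gives $\chi(q_1)=1-q_1$. Moreover $\int_t^{q_1}x\,(\Gamma'-1)=0$ for $t\in\cS$, by integration by parts.

Note that $e(1)=\xi(1)-\int\xi\,d\zeta$. Thus $-e(1)/\beta$ is the energy assigned to the solution in \cite{Rizzo13}.

\subsection{The marginal solution and the end point}

For $t>0$ the parameter exponent of \cite{Rizzo13} reads
\[
\lambda(t)=\frac{\xi'''(t)/\xi''(t)^3+\E\mu''(t,Y_t)^2}{2\,\E\mu'(t,Y_t)^3}.
\]

\begin{theorem}\label{rule}
Let $\xi(t)=\beta^2t^p/2$ with $p\ge3$. Let $\zeta$ be a solution with support $\{0\}\cup[q,q_1]$, where $0<q\le q_1$, and let $m=\zeta(\{0\})$.

(i) Suppose $q=q_1$ (1RSB). If $\zeta$ is barrier-free, then $\Gamma'(q)=1$ and $\lambda(q)\le m$. If $\Gamma'(q)=1$ and $\lambda(q)<m$, then $\zeta$ is barrier-free.

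(ii) Suppose $q<q_1$ (FRSB). If $\zeta$ is barrier-free, then $\zeta(\{q\})=0$. If $\zeta(\{q\})=0$ and $x$ has a positive right derivative at $q$, then $\zeta$ is barrier-free.

If one of the necessary conditions fails, then $\Gamma(t)>t$ somewhere; when $\Gamma'(q)\le1$ this happens just below $q$.
\end{theorem}

The mass $\zeta(\{q\})$ is the length of the first plateau. The last hypothesis in (ii) says that $q(x)$ has finite slope at the breaking point, as found for the end-point solutions of \cite{Rizzo13}.

\subsection{Slow relaxation}

Suppose that $x=m$ on $[a,b)$ and that $\Gamma(a)=a$, $\Gamma(b)=b$. Set
\begin{equation}
\kappa(t)=\xi'(t)-\xi'(a),\qquad s=\kappa(b),\qquad Y=Y_a,\qquad \phi=\Phi(b,\cdot),\qquad u=\phi'.
\label{data}
\end{equation}
A \emph{kernel} is a function $M(\tau)=\int e^{-r\tau}\nu(dr)$, where $\nu$ is a positive measure on $[0,\infty)$ with mass $s$ and finite first moment. Take a centered Gaussian process $\eta$ with covariance $M(|\tau-\tau'|)$, independent of $Y$. Reweight its law, conditionally on $Y$, by $e^{m\phi(Y+\eta(0))}$. Then define
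\begin{equation}
h(\tau)=Y+\eta(\tau)-m\int_0^\tau\dot M(\tau-\tau')\,u(h(\tau'))\,d\tau',\qquad C(\tau)=\E\,u(h(\tau))u(h(0)).
\label{gle}
\end{equation}
The self-consistency condition is
\begin{equation}
M(\tau)=(1-\eps)\,\kappa(C(\tau))+\big(s-(1-\eps)\kappa(b)\big)e^{-\tau},\qquad 0<\eps<1 .
\label{sc}
\end{equation}
Here $h$ is a slow local field with fluctuation-dissipation ratio $m$, and $u(h)$ is the magnetization averaged over all faster scales. The last term, which equals $\eps se^{-\tau}$, is a weak external bath that sets the unit of time. I take these equations as a definition and do not derive them from a microscopic dynamics.

\begin{theorem}\label{dyn}
In this setting assume $\Gamma'(b)\le1$. If $\Gamma(t)\le t$ on $[a,b]$, then for every $\eps\in(0,1)$ some kernel solves (\ref{sc}) with $C(0)=b$ and $C(\infty)=a$. If $\Gamma(t)>t$ for some $t\in(a,b)$, then for all small $\eps$ no kernel does.
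\end{theorem}

\subsection{Reaching the states}

The algorithmic threshold of \cite{AMS21} is
\[
\ALG=\inf_\varrho\Big\{\Psi_\varrho(0,0)-\frac12\int_0^1t\,\xi''(t)\varrho(t)\,dt\Big\}.
\]
Here $\Psi_\varrho$ solves the Parisi equation with $\varrho$ in place of $x$ and final condition $|y|$. The infimum is over $\varrho\ge0$ such that $\xi''\varrho$ is integrable and has bounded variation on each $[0,t]$, $t<1$. The main result is the following.

\begin{theorem}\label{main}
Let $\zeta$ be a barrier-free solution for $\xi$, and let $\delta>0$. There is a randomized message-passing algorithm, using a number of evaluations of $\nabla H$ that does not depend on $N$, which returns $\bmu\in[-1,1]^N$ and $\bsig\in\{\pm1\}^N$ such that, with probability tending to one:

(i) with $y_i=\partial_iH(\bmu)-\xi''(q_1)(1-q_1)\mu_i$, the empirical law of the pairs $(\mu_i,y_i)$ is within Wasserstein-2 distance $\delta$ of the law of $(\tanh Y_{q_1},Y_{q_1})$;

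(ii) $H(\bmu)/N$, $H(\bsig)/N$ and $\bsig\cdot\bmu/N$ are within $\delta$ of $e(q_1)$, $e(1)$ and $q_1$ respectively.

Moreover $e(1)<\ALG$.
\end{theorem}

By (i), the TAP equations $\mu_i=\tanh y_i$ hold with root mean square error at most $2\delta$. By Theorem \ref{rule}, the result covers the marginal 1RSB solutions with $\lambda<m$ and the FRSB end points with finite slope, for every $p\ge3$.

\section{Relaxation at the Effective Temperature}
\label{relax}

We need slightly more general data than (\ref{data}). Let $Y$ be a random variable, $m\in[0,1]$ and $s>0$. Let $u=\phi'$ satisfy $|u|\le1$ and have bounded derivatives of all orders. For $0\le v\le s$, take independent centered Gaussians $Z_1,Z_2$ of variances $v$ and $s-v$, reweight them given $Y$ by $e^{m\phi(Y+Z_1+Z_2)}$, and put
\[
G(v)=\E\Big[\E[u(Y+Z_1+Z_2)\mid Y,Z_1]^2\Big].
\]
This function is continuous and non-decreasing. For the data (\ref{data}) we have $G(\kappa(t))=\Gamma(t)$. Write $\widehat M(r)=r\int_0^\infty e^{-r\tau}M(\tau)d\tau$, and define $\widehat C$ in the same way.

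\begin{lemma}\label{site}
For every kernel $M$ the process (\ref{gle}) has the following properties.

(a) $(Y,h(\tau))$ is stationary. More precisely, split $\nu$ into two positive parts, and accordingly $M=M_1+M_2$ and $\eta=\eta_1+\eta_2$. Let $h_i(\tau)=\eta_i(\tau)-m\int_0^\tau\dot M_i(\tau-\tau')u(h(\tau'))d\tau'$. Then $(Y,h_1(\tau),h_2(\tau))$ is stationary.

(b) $C$ is completely monotone, $C(0)=G(s)$, and $|\dot C(0)|\le|\dot M(0)|\,\E u'(h)^2$. On sets of measures with bounded first moment, $C(\tau)$ is weakly continuous in $\nu$.

(c) If $\delta\, k(\tau)$, with $k$ continuous and deterministic, is added to the right side of the equation for $h$, then
\[
\partial_\delta\,\E u(h(\Theta))\big|_{\delta=0}=\int_{[0,\Theta]}k(\Theta-\tau)\,\cR(d\tau),\qquad \cR=\E[u'(h)]\,\delta_0-m\,\dot C(\tau)\,d\tau .
\]

(d) $C(\infty)\le G(M(\infty))$.

(e) $\widehat C(r)\ge G(\widehat M(r))$ for all $r>0$. In particular $C(\infty)\ge G(0)$.
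\end{lemma}

\pf \emph{Finitely many modes.} First let $\nu=\sum_js_j\delta_{r_j}$ with $s_j,r_j>0$. Then $\eta$ is a sum of Ornstein-Uhlenbeck processes and $h=Y+\sum_jz_j$, where
\[
dz_j=r_j\big(-z_j+ms_ju(h)\big)d\tau+\sqrt{2r_js_j}\,dB_j .
\]
Given $Y$, the initial law of $z$ is proportional to $\exp\big(m\phi(h)-\sum_jz_j^2/2s_j\big)$, and the diffusion is reversible for it. Let $\cL$ be its generator. Its Dirichlet form is $\cE(f)=\sum_jr_js_j\E(\partial_jf)^2$. Norms and scalar products include the average over $Y$, and $u$ stands for $u(h)$.

Statement (a) is immediate. The first part of (b) follows from $C(\tau)=\langle u,e^{\tau\cL}u\rangle$, the spectral theorem, and $-\dot C(0)=\cE(u)$. In (c), the perturbation shifts $h$ by $\delta k$ and, to first order, changes the drift of $z_j$ by $\delta\, mr_js_ju'k$. By Duhamel's formula the second effect contributes $m\int_0^\Theta k(\Theta-\tau)\,\cE(u,e^{\tau\cL}u)\,d\tau$, and $\cE(u,e^{\tau\cL}u)=-\dot C(\tau)$.

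For (d), fix $r_0>0$ and let $v=\nu([0,r_0))$. Let $\Pi$ be the conditional expectation given $Y$ and the modes with $r_j<r_0$, so that $\|\Pi u\|^2=G(v)$. Conditionally, the remaining variables $z_j/\sqrt{s_j}$ have a standard Gaussian law tilted by $e^{V}$, where $V$ is a $\sqrt s$-Lipschitz function of one unit linear form. Averaging $V$ over a window of length $4\sqrt s$ gives a function $V_1$ with $|V_1''|\le1/2$ and $|V-V_1|\le s$. By the Bakry-\'Emery criterion and the Holley-Stroock perturbation lemma \cite{BGL14}, the conditional law has Poincar\'e constant at most $2e^{2s}$, whatever the number of modes. Hence $\|f-\Pi f\|^2\le2e^{2s}\cE(f)/r_0$.

Take $f=e^{\tau\cL}u$. Then $\|f\|^2=C(2\tau)\le C(\tau)$ and $\cE(f)\le1/\tau$, so
\begin{equation}
C(\tau)=\langle\Pi u,f\rangle+\langle u,f-\Pi f\rangle\le\sqrt{G(v)\,C(\tau)}+\sqrt{2e^{2s}/(r_0\tau)} .
\label{upper}
\end{equation}

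For (e), let $\theta_j=r/(r+r_j)$. Given $(Y,z)$, draw independent Gaussians $z_j'$ with mean $\theta_jz_j$ and variance $s_j\theta_j(1-\theta_j)$. Before reweighting, $z_j'$ and $z_j-z_j'$ are independent and $z_j'$ has variance $s_j\theta_j$. Since $\sum_js_j\theta_j=\widehat M(r)$, the variable $\psi=\E[u|Y,z']$ satisfies $\E\psi^2=G(\widehat M(r))$. Put $f=\E[\psi|Y,z]$, so that $\langle u,f\rangle=\E\psi^2$. Gaussian differentiation and Bessel's inequality give
\[
\operatorname{Var}(\psi|Y,z)\ge\sum_j\frac{s_j(1-\theta_j)}{\theta_j}(\partial_jf)^2=\frac1r\sum_jr_js_j(\partial_jf)^2 .
\]
Thus $\|f\|^2+\cE(f)/r\le\E\psi^2$, and
\[
\widehat C(r)=\langle u,(1-\cL/r)^{-1}u\rangle\ge2\langle u,f\rangle-\|f\|^2-\cE(f)/r\ge\E\psi^2 .
\]

\emph{General kernels.} Let $\nu_n\to\nu$ weakly, with mass $s$ and bounded first moments. Then $M_n\to M$, and $\dot M_n\to\dot M$ boundedly on $(0,\infty)$. The Gaussian processes are tight by Kolmogorov's criterion, so they converge in law, locally uniformly. The reweighting factor has a law independent of $n$. By Gronwall's lemma the solution of (\ref{gle}) is continuous in the path $\eta$ and in $\dot M\in L^1_{\rm loc}$. Hence $(Y,h)$ converges in law, and so does $(Y,h_1,h_2)$ if both parts of $\nu_n$ converge. This proves the continuity in (b).

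Now choose $\nu_n$ finitely supported in $(0,\infty)$, with converging first moments. Statements (a), (b) and (e) pass to the limit. So does (\ref{upper}) if $\nu(\{r_0\})=0$. Letting $\tau\to\infty$ and then $r_0\to0$ gives (d).

The left side of (c) is $\E[u'(h(\Theta))D(\Theta)]$, where
\[
D(\tau)=k(\tau)-m\int_0^\tau\dot M(\tau-\tau')u'(h(\tau'))D(\tau')d\tau' .
\]
Again by Gronwall's lemma, $D$ is bounded and continuous in $(\dot M,h)$. The right side of (c) converges because $\dot C_n\to\dot C$ boundedly on $(0,\infty)$, by convexity.
\epf

\begin{lemma}\label{fixed}
Let $a=G(0)$, $b=G(s)$ and $\kappa(t)=\xi'(t)-\xi'(a)$. Suppose that $\kappa(G(v))\le v$ on $[0,s]$ and that $\xi''(b)\,\E u'(h)^2\le1$. Then for every $\eps\in(0,1)$ some kernel solves (\ref{sc}) with $C(\infty)=a$.
\end{lemma}

\pf By Lemma \ref{site}(b,e), $C-a$ is completely monotone. So is $\kappa(C)$, because $\kappa(a+\cdot)$ is a polynomial with non-negative coefficients. The right side of (\ref{sc}) is therefore a kernel. If $|\dot M(0)|\le s/\eps$, its slope at zero is at most $(1-\eps)s/\eps+s=s/\eps$ in absolute value.

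We thus have a continuous self-map of the compact convex set of measures with mass $s$ and first moment at most $s/\eps$. The Schauder-Tychonoff theorem gives a fixed point. By Lemma \ref{site}(d), $v=M(\infty)$ satisfies
\[
v=(1-\eps)\kappa(C(\infty))\le(1-\eps)\kappa(G(v))\le(1-\eps)v .
\]
Hence $v=0$ and $C(\infty)=a$.
\epf

\noindent\emph{Proof of Theorem \ref{dyn}.} The first statement is Lemma \ref{fixed}, since $\xi''(b)\E u'(h)^2=\Gamma'(b)$. Conversely, suppose that a kernel solves (\ref{sc}) with $C(\infty)=a$. Then $M(\infty)=0$, so $\widehat M(r)$ takes every value in $(0,s)$. Jensen's inequality and Lemma \ref{site}(e) give
\[
\widehat M\ge(1-\eps)\kappa(\widehat C)\ge(1-\eps)\kappa(G(\widehat M)).
\]
Thus $\kappa(t)\ge(1-\eps)\kappa(\Gamma(t))$ on $(a,b)$. If $\Gamma(t)>t$ at some point, this fails for small $\eps$.
\epf

\section{From the Stationary State to an Algorithm}
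\label{algo}

A stationary solution does not say how to reach the stationary state. The algorithm gets around this by inventing its own past. Each site samples a fictitious history from the stationary law. It then continues that history, using the innovations of the true gradient as its noise. The single-site process has exactly the right law from the first step, so no stability analysis is needed. What has to be proved is that the true gradient eventually agrees with the simulated field.

From now on $\|\cdot\|$ is the $L^2$ norm. Constants $c$, and those implicit in $O(\cdot)$, depend only on $\xi$.

\subsection{State evolution}

A \emph{scheme} consists of a random seed $U$, a non-degenerate centered Gaussian vector $(g_0,\dots,g_n)$ independent of $U$, and variables $\mu_k=f_k(U,g_0,\dots,g_{k-1})\in[-1,1]$, with $f_k$ measurable, such that
\[
\E g_kg_l=\xi'(Q_{kl}),\qquad Q_{kl}=\E\mu_k\mu_l .
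\]
Every seed used below can be coded by one uniform variable. Let $\sum_{j<k}R_{kj}g_j$ be the orthogonal projection of $\mu_k$ on the span of $g_0,\dots,g_{k-1}$, and set
\[
F_k=g_k+\sum_{j<k}R_{kj}\,\xi''(Q_{kj})\,\mu_j .
\]

\begin{lemma}\label{amp}
For every scheme and $\delta>0$, an algorithm with $n+1$ gradient evaluations produces $\bmu_0,\dots,\bmu_n\in[-1,1]^N$ such that, with probability tending to one, the empirical law over $i$ of $(\mu_{k,i},\partial_iH(\bmu_k))_{k\le n}$ is within Wasserstein-2 distance $\delta$ of the law of $(\mu_k,F_k)_{k\le n}$, and $|H(\bmu_k)/N-\E\mu_kg_k|\le\delta$ for all $k$.
\end{lemma}

\pf Suppose first that the $f_k$ are Lipschitz. Then $R_{kj}=\E\,\partial f_k/\partial g_j$. Draw an independent seed for each site, and iterate
\[
\bmu_k=f_k(\mathbf U,\mathbf g_0,\dots,\mathbf g_{k-1}),\qquad \mathbf g_k=\nabla H(\bmu_k)-\sum_{j<k}R_{kj}\,\xi''(Q_{kj})\,\bmu_j ,
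\]
with $f_k$ applied site by site. The state evolution theorem \cite[Prop.~3.1]{AMS21} says that, for any such iteration with Lipschitz functions, site averages of pseudo-Lipschitz functions of $(\mathbf U,\mathbf g_0,\dots,\mathbf g_n)$ converge in probability to their expectations under $(U,g_0,\dots,g_n)$. This gives the first claim.

Now append the vector $\theta\bmu_k$ to the iteration. Gaussian integration by parts gives
\[
\frac1N\,\bmu_k\cdot\nabla H(\theta\bmu_k)\longrightarrow\sum_{j<k}R_{kj}\big[\xi'(\theta Q_{kj})+\theta Q_{kj}\,\xi''(\theta Q_{kj})\big].
\]
Both sides are polynomials in $\theta$ of degree less than $P$, so we may integrate over $[0,1]$. The result is $H(\bmu_k)/N\to\sum_jR_{kj}\xi'(Q_{kj})=\E\mu_kg_k$.

In general write $g=Lw$, with $L$ the Cholesky factor and $w$ standard Gaussian. Approximate each $\mu_k$ in $L^2$ by a Lipschitz function of $(U,w_0,\dots,w_{k-1})$ with values in $[-1,1]$, and recompute $L$ from the new overlaps. This gives a Lipschitz scheme. By non-degeneracy, $L$, $R$, $g$ and $F$ converge.
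\epf

\subsection{Extending a scheme}

Fix a barrier-free solution. Denote the last variables $\mu_n,g_n,F_n$ of a scheme by $\mu_\circ,g_\circ,F_\circ$. The scheme is \emph{at level $a\in\cS$ with error $\delta$} if some function $Y$ of $(U,g_0,\dots,g_{n-1})$ has the law of $Y_a$ and
\begin{equation}
\mu_\circ=\mu(a,Y),\qquad \big\|F_\circ-Y-\xi''(a)\hat x(a)\mu_\circ\big\|+\big|\E\mu_\circ g_\circ-e(a)\big|\le\delta .
\label{level}
\end{equation}
The empty scheme, with $Y=\mu_\circ=g_\circ=F_\circ=0$, is at level $0$ with no error.

Given a scheme at level $a$, take a fresh seed $\tilde U$ and fresh independent standard Gaussians $w_0,\dots,w_\ell$. Suppose that $\tilde\mu_k\in[-1,1]$ is a function of $(Y,\tilde U,w_0,\dots,w_{k-1})$ with
\begin{equation}
\E[\tilde\mu_k|Y]=\mu_\circ,\qquad k=0,\dots,\ell .
\label{mart}
\end{equation}
Let $\tilde Q_{kl}=\E\tilde\mu_k\tilde\mu_l$ and $\kappa=\xi'-\xi'(a)$. Suppose that the matrix $\kappa(\tilde Q_{kl})$ is positive definite, with Cholesky factor $L$, and put
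\[
\gamma=Lw,\qquad \tilde g_k=g_\circ+\gamma_k .
\]
By (\ref{mart}), $\tilde\mu_k$ and $\mu_\circ$ have the same overlap with every old $\mu_j$. Also, $w_k$ is a linear function of $g_\circ,\tilde g_0,\dots,\tilde g_k$. Appending the pairs $(\tilde\mu_k,\tilde g_k)$ therefore gives a scheme.

The projection of $\tilde\mu_\ell$ on the old fields equals that of $\mu_\circ$. Write its projection on the span of the $w_k$ as $\sum_k\rho_k\gamma_k$. Then
\begin{equation}
\begin{aligned}
\tilde F_\ell-F_\circ&=\gamma_\ell+\sum_k\rho_k\big[\xi''(\tilde Q_{\ell k})\tilde\mu_k-\xi''(a)\mu_\circ\big],\\
\E\tilde\mu_\ell\tilde g_\ell-\E\mu_\circ g_\circ&=\E\tilde\mu_\ell\gamma_\ell=\sum_k\rho_k\,\kappa(\tilde Q_{\ell k}).
\end{aligned}
\label{incr}
\end{equation}

We will not need the individual coefficients $\rho_k$, because for all real $\alpha_k$
\begin{equation}
\Big\|\sum_k\alpha_k\big[\xi''(\tilde Q_{\ell k})\tilde\mu_k-\xi''(a)\mu_\circ\big]\Big\|\le c\,\Big\|\sum_k\alpha_k\gamma_k\Big\| .
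\label{ons}
\end{equation}
To see this, form the Hilbert-space tensors $X_p=\sum_k\alpha_k\big(\tilde\mu_k^{\otimes(p-1)}-\mu_\circ^{\otimes(p-1)}\big)$. The vector on the left is the sum over $p$ of $p(p-1)c_p^2X_p$ contracted with $p-2$ copies of $\tilde\mu_\ell$, and $\|\tilde\mu_\ell\|\le1$. The square of the norm on the right is $\sum_ppc_p^2\|X_p\|^2$. The Cauchy-Schwarz inequality gives (\ref{ons}).

Consequently, in (\ref{incr}) we may replace $\rho$ by any $\rho'$, at a cost $O(\|\sum_k(\rho_k-\rho'_k)\gamma_k\|)$.

\subsection{Forgetting the fictitious past}

\begin{lemma}\label{wold}
Let $K\ne0$ be a bounded completely monotone function with $K(\infty)=0$, and let $W$ be a two-sided Brownian motion. There is $A\in L^2(0,\infty)$ such that $\gamma(\tau)=\int_{-\infty}^\tau A(\tau-\tau')dW(\tau')$ has covariance $K$ and the following holds. Let $w_j=(W(j\Delta+\Delta)-W(j\Delta))/\sqrt\Delta$, let $L$ be the Cholesky factor of $\big(K(|k-l|\Delta)\big)_{k,l\ge0}$, and put
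\[
\gamma_k=\sum_{j=0}^kL_{kj}w_j,\qquad \gamma^+(\tau)=\int_0^\tau A(\tau-\tau')dW(\tau').
\]
Then $\lim_{\Delta\to0}\limsup_{\tau\to\infty}\|\gamma_{\lfloor\tau/\Delta\rfloor}-\gamma^+(\tau)\|=0$.
\end{lemma}

\pf Since $K(\infty)=0$, we have $K(|\tau|)=\frac1{2\pi}\int I(\omega)e^{i\omega\tau}d\omega$, where $I$ is a mixture of the functions $2r/(r^2+\omega^2)$. In particular $(1+\omega^2)I(\omega)$ is bounded below by a positive constant. The sampled covariance has spectral density $I_\Delta(\omega)=\sum_{n\in\mathbb Z}I(\omega+2\pi n/\Delta)\ge I(\omega)$. So it is positive definite, and both processes are purely non-deterministic.

Let $A$ be the canonical moving-average kernel of $K$, and let $A_j^\Delta$ be the Wold coefficients of the sampled covariance. Both have squared norm $K(0)$. With $\omega$ distributed according to the Cauchy law of scale $r>0$, the Paley-Wiener and Szeg\H o factorization formulas \cite{Doob53} read
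\[
\int_0^\infty e^{-r\tau}A(\tau)d\tau=e^{\frac12\E\ln I(\omega)},\qquad \sqrt\Delta\sum_{j\ge0}e^{-rj\Delta}A_j^\Delta=e^{\frac12\E\ln I_\Delta(\omega)} .
\]
The second formula uses that the periodized Cauchy density is the Poisson kernel of the disk.

Now $\E I_\Delta=\Delta\sum_{k\in\mathbb Z}e^{-r|k|\Delta}K(|k|\Delta)$ is a Riemann sum for $\E I$. By H\"older's inequality,
\[
0\le\E\ln(I_\Delta/I)\le4\,\E\big[(I_\Delta/I-1)^{1/4}\big]\le4\,\big(\E[I_\Delta-I]\big)^{1/4}\big(\E I^{-1/3}\big)^{3/4}\longrightarrow0 .
\]
Thus the step functions $A^\Delta_{\lfloor\tau/\Delta\rfloor}/\sqrt\Delta$ have Laplace transforms converging to that of $A$. Since they have the same norm as $A$, they converge to it weakly, and hence strongly, in $L^2$.

At fixed $\Delta$, innovations with respect to a long finite past converge in $L^2$ to innovations with respect to the infinite past. Hence $L_{k,k-j}\to A_j^\Delta$ as $k\to\infty$. The convergence holds in $\ell^2$, because the norms are equal. Together with the previous paragraph, this gives $\lim_{\Delta\to0}\limsup_{k\to\infty}\|\gamma_k-\gamma^+(k\Delta+\Delta)\|=0$. To conclude, note that $\|\gamma^+(\tau)-\gamma^+(\tau')\|^2\le2K(0)-2K(|\tau-\tau'|)$.
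\epf

\subsection{Crossing a gap}
\label{gap}

Let $(a,b)$ be a component of $[0,q_1]\setminus\cS$, and take a scheme at level $a$. By (\ref{bf}) and (\ref{marg}), Lemma \ref{fixed} applies to the data (\ref{data}). Let $M$ be the kernel it provides and put $K=\kappa(C)$. Split $M$ into the two terms $M_1=(1-\eps)K$ and $M_2$ of (\ref{sc}). Represent $\eta_1$ as $\sqrt{1-\eps}\,\gamma(\tau)$, with $\gamma(\tau)$ from Lemma \ref{wold}.

The reweighting involves only $Y$, $\eta_2(0)$ and the increments of $W$ at negative times. At positive times $W$ therefore remains a Brownian motion, independent of $Y$, of $\eta_2$ and of its own past. Let the $w_j$ be its normalized increments, as in Lemma \ref{wold}. Generate everything else from $Y$ and the fresh seed: the past of $W$, the process $\eta_2$, and the Brownian bridges between grid points. Put
\[
\tilde\mu_k=u(h(k\Delta)),\qquad k=0,\dots,\ell,\qquad \Theta=\ell\Delta .
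\]
Then $\tilde\mu_k$ involves only the $w_j$ with $j<k$. Stationarity gives (\ref{mart}) and $\kappa(\tilde Q_{kl})=K(|k-l|\Delta)$. So this is an admissible extension, and its $\gamma_k$ are those of Lemma \ref{wold}.

Shift $dW$ by $\delta\,\varphi(\tau)d\tau$, with $\varphi\in L^2(0,\infty)$. This adds $\delta\sqrt{1-\eps}\;\E[\gamma^+(\tau)\int\varphi\,dW]$ to the equation for $h$. By the Cameron-Martin formula and Lemma \ref{site}(c), the projection of $\tilde\mu_\ell$ on the linear functionals of $W|_{[0,\infty)}$ is
\begin{equation}
\sqrt{1-\eps}\int_{[0,\Theta]}\gamma^+(\Theta-\tau)\,\cR(d\tau),\qquad \cR=\hat x(b)\,\delta_0-m\,\dot C\,d\tau .
\label{proj}
\end{equation}
Since $C(\infty)=a$, the total mass of $\cR$ is $\hat x(b)+m(b-a)=\hat x(a)$.

Let $o(1)$ denote terms whose norm tends to zero when first $\ell\to\infty$ and then $\Delta\to0$. By Lemma \ref{wold} and dominated convergence, replacing $\gamma^+(\Theta-\tau)$ by $\gamma_{\lfloor(\Theta-\tau)/\Delta\rfloor}$ changes (\ref{proj}) by $o(1)$. The result lies in the span of the $w_k$, so it is within $o(1)$ of $\sum_k\rho_k\gamma_k$. By (\ref{ons}) we may use its coefficients in (\ref{incr}).

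Next, $\gamma_\ell=\gamma^+(\Theta)+o(1)=\gamma(\Theta)+o(1)$. Indeed, before reweighting $\gamma(\Theta)-\gamma^+(\Theta)$ is Gaussian with variance $\int_\Theta^\infty A^2$, and the weight is square integrable. Finally, $C$ is Lipschitz and $\|u(h(\tau))-u(h(\tau'))\|^2=2b-2C(|\tau-\tau'|)$, so grid times may be replaced by continuous times. We obtain
\[
\tilde F_\ell-F_\circ=\gamma(\Theta)+\sqrt{1-\eps}\int_{[0,\Theta]}\big[\xi''(C(\tau))\,u(h(\Theta-\tau))-\xi''(a)\mu_\circ\big]\cR(d\tau)+o(1).
\]
Because $\xi''(C)\dot C=\dot K$, the integral reproduces the memory term of $h_1$:
\begin{equation}
\tilde F_\ell-\xi''(b)\hat x(b)\tilde\mu_\ell=F_\circ-\xi''(a)\hat x(a)\mu_\circ+h_1(\Theta)+O(\eps)+o(1).
\label{gapF}
\end{equation}
In the same way, up to $O(\eps)+o(1)$, the energy increment is
\begin{equation}
\int K\,d\cR=\hat x(b)\kappa(b)+m\int_a^b\kappa(t)\,dt=e(b)-e(a).
\label{gapE}
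\end{equation}

The variable $h(\Theta)=Y+h_1(\Theta)+h_2(\Theta)$ has exactly the law of $Y_b$. By stationarity, $\|h_2(\Theta)\|=\|\eta_2(0)\|=O(\sqrt\eps)$. Taking $h(\Theta)$ as the new $Y$, we conclude that \emph{a scheme at level $a$ extends to level $b$ with an arbitrarily small increase of the error.}

\subsection{Following the continuous part}
\label{cont}

This step is incremental message passing \cite{Montanari19,AMS21}, written so as to tolerate small gaps. Let $a<b$ be any two points of $\cS$, and let $d$ be the Lebesgue measure of $[a,b]\setminus\cS$. Given a scheme at level $a$, run the diffusion $Y_t$ on $[a,b]$ from $Y_a=Y$. With $t_k=a+(k+1)\Delta$ and $t_\ell=b$, put
\[
\tilde\mu_k=\mu(t_k,Y_{t_k}),\qquad w_k=(B_{t_k+\Delta}-B_{t_k})/\sqrt\Delta .
\]
The seed supplies $B$ on $[a,t_0]$ and the bridges. Condition (\ref{mart}) holds, and $\tilde Q_{kl}=\Gamma(t_{\min(k,l)})$. Hence
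\[
\gamma_k=\sum_{j\le k}\sqrt{\xi'(\Gamma(t_j))-\xi'(\Gamma(t_{j-1}))}\;w_j ,
\]
with positive coefficients. As $\Delta\to0$ we have $\max_k\|\gamma_k-\gamma(t_k)\|\to0$, where now $\gamma(t)=\int_a^t\sqrt{\xi''(\Gamma)\Gamma'}\,dB$.

By (\ref{marg}), the Lipschitz function $\xi''(\Gamma)\Gamma'-\xi''$ vanishes on $\cS\setminus\{0\}$. On $[a,b]$ it is therefore $O(d)$, and it is zero outside a set of measure $d$. It follows that
\[
\int_a^b\Big(\sqrt{\xi''(\Gamma)\Gamma'}-\sqrt{\xi''}\Big)^2dt\le\int_a^b\big|\xi''(\Gamma)\Gamma'-\xi''\big|\,dt=O(d^2).
\]
The projection of $\tilde\mu_\ell$ on the linear functionals of $B$ is
\[
\int_a^b\sqrt{\xi''}\,\chi\,dB=\int_a^b\chi\,d\gamma+O(d)=\chi(b)\gamma(b)+\int_a^bx\,\Gamma'\gamma\,dt+O(d).
\]
The measure $\chi(b)\delta_b+x\Gamma'dt$ has mass $\chi(a)=\hat x(a)$. Use its discretization in (\ref{incr}), as (\ref{ons}) allows. Up to $O(d)$ and terms that vanish with $\Delta$,
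\[
\big[\tilde F_\ell-\xi''(b)\hat x(b)\tilde\mu_\ell\big]-\big[F_\circ-\xi''(a)\hat x(a)\mu_\circ\big]=\gamma(b)+\int_a^bx\,\Gamma'\xi''(\Gamma)\,\mu(t,Y_t)\,dt=Y_b-Y_a .
\]
To the same accuracy, $\E\tilde\mu_\ell\gamma_\ell=\int_a^b\xi''\chi\,dt=e(b)-e(a)$. So \emph{the scheme extends to level $b$, and the error increases by $O(d)$ plus an arbitrarily small amount.}

\subsection{The TAP state and the spin configuration}
\label{finish}

Choose finitely many components of $[0,q_1]\setminus\cS$ such that the others have small total length. Cross the chosen gaps as in Sec.~\ref{gap}, and the intervals between them as in Sec.~\ref{cont}. The errors simply add. This gives a scheme at level $q_1$ with arbitrarily small error. Since $\mu(q_1,\cdot)=\tanh$ and $\hat x(q_1)=1-q_1$, Lemma \ref{amp} and (\ref{level}) prove the statements of Theorem \ref{main} about $\bmu$.

To obtain $\bsig$, make one more extension, with $a=q_1$, $m=1$, $\phi=\ln\cosh$ and a large $s$. For these data
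\[
\E[\tanh(Y+Z_1+Z_2)\mid Y,Z_1]=\tanh(Y+Z_1),
\]
and $Y+Z_1$ has the law of $Y_t$ when $v=\kappa(t)$, $t\le1$. Thus $\kappa(G(v))\le v$ holds for $v\le\kappa(1)$ by (\ref{bf}), and for larger $v$ because $G\le1$. Moreover $b=G(s)$ satisfies
\[
\E u'(h)^2\le\E u'(h)=1-b=\hat x(b)\le e^{-s/2}.
\]
So Lemma \ref{fixed} applies for large $s$, and the derivation of (\ref{gapF}) and (\ref{gapE}) is unchanged.

By Lemma \ref{site}(a), $Y+h_1(\Theta)$ has the law of $Y_t$ with $\kappa(t)=(1-\eps)\kappa(b)$, and the conditional mean of $\tilde\mu_\ell$ given this variable is its hyperbolic tangent. Let $s\to\infty$ and let all errors tend to zero. We get schemes whose last variables satisfy
\begin{equation}
\E\mu_\circ^2\to1,\qquad \E\mu_\circ g_\circ\to e(1),\qquad \E\big[|F_\circ|-\mu_\circ F_\circ\big]\to\E\big[|Y_1|-Y_1\tanh Y_1\big]>0 .
\label{last}
\end{equation}
By (\ref{mart}), the overlap of $\mu_\circ$ with the magnetization at level $q_1$ is $q_1$.

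Let $\bsig$ be the vector of signs of the last iterate $\bmu_\circ$. Then $|\bsig-\bmu_\circ|^2\le N-|\bmu_\circ|^2$. With probability tending to one, $\nabla H$ is $c$-Lipschitz on the ball of radius $\sqrt N$ (see, e.g., \cite{HS25}), and $\nabla H(0)=0$. Rounding therefore changes the energy per spin and the overlap by arbitrarily little. This proves (i) and (ii) of Theorem \ref{main}.

\section{Comparison with the Algorithmic Threshold}
\label{compare}

For even $\xi$, the bound $e(1)\le\ALG$ could now be deduced from \cite{HS25}. The following direct argument also covers odd interactions. It uses the control representation of the Parisi equation \cite{AC15,AMS21}, in the martingale form emphasized in \cite{Mourrat23}.

\begin{lemma}\label{algbound}
Every scheme satisfies $\E\mu_ng_n\le\ALG$.
\end{lemma}

\pf Write $g=Lw$. Let $\mathcal F_k$ be generated by $U,w_0,\dots,w_{k-1}$, and let $\bar\mu_k=\E[\mu_n|\mathcal F_k]$. For $j\le k$ we have $\E\bar\mu_k\mu_j=Q_{nj}$. Applying $\xi'$ entrywise to the Gram matrix of $\mu_0,\dots,\mu_k,\bar\mu_k$ gives a positive semidefinite matrix. Taking a Schur complement yields $\sum_{j\le k}L_{nj}^2\le\xi'(\E\bar\mu_k^2)$. Define $t_{-1}=0$ and $\xi'(t_k)=\sum_{j\le k}L_{nj}^2$, so that $t_k\le\E\bar\mu_k^2$.

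Using independent bridges, realize $L_{nk}w_k$ as the increment of $Z_t=\int_0^t\sqrt{\xi''}dB$ over $[t_{k-1},t_k]$. Continue $Z$ independently up to $t=1$. Consider the filtration that reveals $U$ at time $0$, the path $Z$ progressively, and $w_k$ at time $t_k$. At time $t_n$ let it also reveal a random sign $\sigma$ with conditional mean $\mu_n$. Then $B$ is a Brownian motion in this filtration. The martingale $\sigma_t$ of conditional expectations of $\sigma$ satisfies $\E\sigma_t^2\ge t$ for all $t$, and $\E\sigma Z_1=\E\mu_ng_n$.

For every admissible $\varrho$, the verification inequality for the Parisi equation, with control $\sigma_t$, gives
\[
\Psi_\varrho(0,0)\ge\E\Big|Z_1+\int_0^1\xi''\varrho\,\sigma_t\,dt\Big|-\frac12\int_0^1\xi''\varrho\,\E\sigma_t^2\,dt\ge\E\sigma Z_1+\frac12\int_0^1\xi''\varrho\,\E\sigma_t^2\,dt .
\]
The second step uses $|y|\ge\sigma y$. Since $\E\sigma_t^2\ge t$, the lemma follows.
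\epf

To obtain a strict inequality, append to a scheme from (\ref{last}) the variable
\[
(1-\theta)\mu_\circ+\theta\operatorname{sign}(F_\circ+\delta Z),
\]
where $0<\theta<1$ and $Z$ is a fresh Gaussian seed. This variable is not in the span of the earlier $\mu_k$, so the extended Gaussian vector is non-degenerate. Lemmas \ref{amp} and \ref{algbound} and the Lipschitz bound on $\nabla H$ give, as $\delta\to0$,
\[
\ALG\ge\E\mu_\circ g_\circ+\theta\,\E\big[|F_\circ|-\mu_\circ F_\circ\big]-c\,\theta^2 .
\]
Pass to the limit (\ref{last}) and take $\theta$ small. This gives $\ALG>e(1)$ and completes the proof of Theorem \ref{main}.

\section{Barrier-Free Solutions in the Ising $p$-spin}
\label{pspin}

It remains to prove Theorem \ref{rule}. Note that $0<m<1$ and $q_1<1$. By (\ref{ito}), for almost every $t>0$,
\begin{equation}
\frac{d}{dt}\,\frac{\Gamma'(t)-1}{\xi''(t)}=2\,\xi''(t)\,\E[\mu'^3]\,\big(\lambda(t)-x(t)\big).
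\label{key}
\end{equation}
In case (ii) we have $\Gamma'=1$ on $[q,q_1]$. Hence $x=\lambda$ on $[q,q_1)$, and $\zeta(\{q\})=\lambda(q)-m$.

\emph{Necessity.} If $\Gamma'(q)\ne1$, then $\Gamma(t)>t$ on one side of $q$, namely below $q$ when $\Gamma'(q)<1$. If $\Gamma'(q)=1$ and $\lambda(q)>m$, then (\ref{key}) gives $\Gamma'<1$, and hence $\Gamma(t)>t$, just below $q$. This proves the necessary conditions in both cases, and the last sentence of the theorem.

\emph{Sufficiency below $q$.} Under either sufficient condition, $\lambda(t)<m$ just below $q$. In case (i) this follows from continuity. In case (ii) $x$ is continuous at $q$, so $\lambda$ is differentiable there, and $\lambda'(q)$ equals the positive right derivative of $x$. By (\ref{key}), just below $q$ we then have $\Gamma'>1$ and $\Gamma(t)<t$. Thus $D(t)=\Gamma(t)-t\Gamma'(t)$ is negative just below $q$, while $D(q)=0$.

I now use the following result of Zhou \cite[Sec.~3.1, Eqs.~(3.1e)--(3.1j) and the statement following them]{Zhou26}. \emph{In the pure model with $p\ge3$, let $x=m\in(0,1)$ on $[0,q)$, where $q<1$, and let $0<t_0<q$. If $D(t_0)\ge0$ and $D(q)\ge0$, then $D>0$ on $(t_0,q)$.}

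It forces $D<0$ on all of $(0,q)$. Therefore $\Gamma(t)/t$ increases to $1$, and $\Gamma(t)<t$ on $(0,q)$.

\emph{Sufficiency above $q_1$.} In both cases $\Gamma(q_1)=q_1$ and $\Gamma'(q_1)=1$, so it is enough to show that $\Gamma$ is concave on $[q_1,1]$. The argument extends the one given for two atoms in \cite[Prop.~3.3]{Zhou26}.

Let $t\ge q_1$, $s=\xi'(t)$ and $S(y)=\cosh^{-2}y$. Let $\pi_s$ be the probability law with density proportional to $e^{-y^2/2s}\cosh y$. By Girsanov's theorem, $Y_t$ has the law of $Z_t=\int_0^t\sqrt{\xi''}dB$ reweighted by $\cosh(Z_t)\exp\big(-\int\Phi(r,Z_r)\zeta(dr)\big)$. Given $Z_t=y$, the mean of the last factor is even in $y$, and it is log-concave by Pr\'ekopa's theorem. So the density of $Y_t$ with respect to $\pi_s$ is non-increasing in $|y|$. Chebyshev's association inequality gives
\[
\E S\ge\pi_s(S),\qquad \E S^2\ge\pi_s(S^2),\qquad \frac{\E S^3}{\E S^2}\ge\frac{\pi_s(S^3)}{\pi_s(S^2)}\ge\frac{3s+1}{4s+1}.
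\]
The last bound follows from Gaussian integration by parts:
\[
s\,\pi_s(4S^3-3S^2)=\pi_s(S^2\,y\tanh y)\ge\pi_s(S^2-S^3).
\]
Since $\mu(t,\cdot)=\tanh$ and $x(t)=1$, (\ref{ito}) now yields
\begin{equation}
\frac{t\,\Gamma''}{(p-1)\Gamma'}=\frac{p-2}{p-1}+s\Big(4-6\frac{\E S^3}{\E S^2}\Big)\le1-\frac1{p-1}-\frac{2s(s+1)}{4s+1}.
\label{conc}
\end{equation}
The right side decreases with $s$, so we need only check its sign at $s=\xi'(q_1)$.

The function $G_1(s)=1-\pi_s(S)$ satisfies $G_1(0)=0$, $G_1'=\pi_s(S^2)$ and $G_1''=\pi_s(4S^2-6S^3)\ge-2G_1'$. Hence $G_1\le G_1'\,(e^{2s}-1)/2$. At $t=q_1$ the identity $t\Gamma'=\Gamma$ gives
\[
\frac1{p-1}=\frac{s\,\E S^2}{1-\E S}\ge\frac{s\,G_1'}{G_1}\ge s\coth s-s .
\]
If $s\ge2$, the last fraction in (\ref{conc}) already exceeds $1$. If $s\le2$, then $s\coth s\ge1+s^2/4$, because $(s\coth s-1)/s^2$ is decreasing and exceeds $1/4$ at $s=2$. The right side of (\ref{conc}) is then at most
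\[
\frac{2s^2-s}{4s+1}-\frac{s^2}4=-\frac{s\,(4s^2-7s+4)}{4(4s+1)}<0 .
\]
This proves concavity and completes the proof of Theorem \ref{rule}.

\section{Conclusions}
\label{concl}

The condition $\lambda\le m$ on the marginal 1RSB solution and the vanishing of the first FRSB plateau are local forms of one requirement, $\Gamma(t)\le t$. Every finite Ising mixture in zero field has a solution that meets this requirement at every positive temperature. Any such solution can be turned into a message-passing algorithm that finds approximate TAP states with its overlap, field distribution and energy. In particular, outside the two degenerate cases of Theorem \ref{rule}, the off-equilibrium energies proposed in \cite{Rizzo13} are attainable in polynomial time and respect the algorithmic threshold, for every $p\ge3$.

Several things have not been proved. The algorithm is not Glauber dynamics, so the dynamical scenario of \cite{Rizzo13}, including the logarithmic decay at $T_*$, remains open. The construction uses a fixed-point theorem and gives no bound on the number of iterations in terms of the accuracy. I have not shown that the barrier-free solution is unique, or that in the pure model it must have one of the two shapes of Theorem \ref{rule}. Finally, the converse in Theorem \ref{dyn} concerns the equations (\ref{gle}) and (\ref{sc}) only. It would be interesting to know whether a barrier also prevents stable algorithms from sampling the typical states of a solution.

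\begin{thebibliography}{99}

\bibitem{CK93} L. F. Cugliandolo and J. Kurchan, Phys. Rev. Lett. 71, 173 (1993).

\bibitem{Monasson95} R. Monasson, Phys. Rev. Lett. 75, 2847 (1995).

\bibitem{MRT03} A. Montanari and F. Ricci-Tersenghi, Eur. Phys. J. B 33, 339 (2003).

\bibitem{Rizzo13} T. Rizzo, \emph{Replica symmetry breaking transitions and off-equilibrium dynamics}, arXiv:1305.2070.

\bibitem{FFR20} G. Folena, S. Franz and F. Ricci-Tersenghi, Phys. Rev. X 10, 031045 (2020).

\bibitem{FZ23} G. Folena and F. Zamponi, \emph{On weak ergodicity breaking in mean-field spin glasses}, arXiv:2303.00026.

\bibitem{AMS21} A. El Alaoui, A. Montanari and M. Sellke, \emph{Optimization of mean-field spin glasses}, Ann. Probab. 49, 2922 (2021).

\bibitem{HS25} B. Huang and M. Sellke, \emph{Tight Lipschitz hardness for optimizing mean field spin glasses}, Comm. Pure Appl. Math. 78, 60 (2025).

\bibitem{AM20} A. El Alaoui and A. Montanari, \emph{Algorithmic thresholds in mean field spin glasses}, arXiv:2009.11481.

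\bibitem{Subag21} E. Subag, Comm. Pure Appl. Math. 74, 1021 (2021).

\bibitem{Montanari19} A. Montanari, \emph{Optimization of the Sherrington-Kirkpatrick Hamiltonian}, Proc. FOCS (2019).

\bibitem{Sellke24} M. Sellke, \emph{Optimizing mean field spin glasses with external field}, Electron. J. Probab. 29 (2024).

\bibitem{Sellke23} M. Sellke, \emph{The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses}, arXiv:2305.07956.

\bibitem{Boursier26} J. Boursier, \emph{The Legendre structure of the TAP complexity for the Ising spin glass}, arXiv:2604.20660.

\bibitem{Pei26} Y. R. Pei, \emph{TAP states at upper deviations of the free energy: existence, localization and marginal stability in Ising spin glasses}, arXiv:2610.06490.

\bibitem{CK00} L. F. Cugliandolo and J. Kurchan, J. Phys. Soc. Jpn. 69, Suppl. A, 247 (2000).

\bibitem{ABC20} A. Altieri, G. Biroli and C. Cammarota, \emph{Dynamical mean-field theory and aging dynamics}, arXiv:2005.05118.

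\bibitem{BBK00} L. Berthier, J.-L. Barrat and J. Kurchan, Phys. Rev. E 61, 5464 (2000).

\bibitem{GS95} W. G\"otze and L. Sj\"ogren, J. Math. Anal. Appl. 195, 230 (1995).

\bibitem{FV02} T. Franosch and Th. Voigtmann, J. Stat. Phys. 109, 237 (2002).

\bibitem{AC15} A. Auffinger and W.-K. Chen, Probab. Theory Relat. Fields 161, 817 (2015); Commun. Math. Phys. 335, 1429 (2015).

\bibitem{Lopatto26} P. Lopatto, \emph{Full replica symmetry breaking in the Sherrington-Kirkpatrick model}, arXiv:2607.11756.

\bibitem{BGL14} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators} (Springer, 2014), Ch. 4.

\bibitem{Doob53} J. L. Doob, \emph{Stochastic Processes} (Wiley, 1953), Ch. XII.

\bibitem{Mourrat23} J.-C. Mourrat, \emph{Un-inverting the Parisi formula}, arXiv:2308.10715.

\bibitem{Zhou26} Y. Zhou, \emph{On the Gardner transition in the Ising pure $p$-spin glass II}, arXiv:2608.06523.

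\end{thebibliography}
\end{document}
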